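# A One-Half Law for Just-in-Time Liquidity: Pool Design Against an Ever-Present Provider Who Chooses Its Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A just-in-time (JIT) liquidity provider (LP) serves uninformed orders in an automated market maker and leaves informed orders to passive LPs. We ask how much of the resulting damage a better pool can undo. We extend the model of Capponi, Jia, and Zhu (2023) to arbitrary pricing curves, positive fees, price shocks and concave trader utilities, and we let the JIT LP choose its price range. Traders submit market orders, and a single JIT LP with no gas cost recognizes the informed ones. The *resilience* of a class of pools is the threshold odds of informed trading above which none of them is viable. If the JIT LP is always present and fees are shared pro rata, resilience is at most one half of its value without JIT liquidity. The constant is sharp. If the pool can also levy a per-unit transfer on the JIT LP, we compute resilience exactly and show that a two-parameter family of logarithmic curves is optimal. This family strictly outperforms a ban on JIT liquidity whenever the optimum under a ban is positive, finite and attained. The one-half bound can fail when the JIT LP's arrival is uncertain.

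## 1 Introduction

A decentralized exchange can quote prices continuously only if someone leaves capital in it. Passive LPs do so by depositing into an automated market maker (AMM). They lose to traders who know where the price is going, and they stay only if uninformed traders pay enough to cover those losses.

JIT liquidity weakens this arrangement. A JIT LP inspects a pending order, deposits if the order is harmless, and withdraws as soon as it executes. Capponi, Jia, and Zhu (2023), henceforth CJZ, show that this additional provider can drive out the passive LPs and freeze the market. They also find parameters for which the two kinds of provider are complements, and they propose transferring part of the JIT LP's fees to passive LPs. Their analysis fixes the constant product curve, a single size for each shock, and a common price range for all LPs.

Is the paradox a defect of one pool design, or of every design? A protocol can change its fee and its curve, and a JIT LP can choose where to place its capital. We allow both, and study the threshold odds of informed trading above which no design is viable. Write $\rho_0$ for this threshold without JIT liquidity. Write $\rho_N$ for the threshold with JIT liquidity in *neutral* pools, which pay each LP for the volume it fills, and $\rho_T$ for the threshold with a two-tiered fee. Our main results assume market orders and a single JIT LP that is always present, pays no gas and recognizes informed orders.

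We first show that
$$\rho_N\le \tfrac12\,\rho_0$$
for every distribution of price shocks with finite mean and every distribution of concave utilities with finite initial slope. Equality holds in some markets. Consequently, whenever $0<\rho_0<\infty$, there is an interval of levels of informed trading at which some pool is viable without JIT liquidity and no neutral pool is viable with it. We also show that passive LPs in a neutral pool receive at most a fraction $0.2178\ldots$ of the gains from any uninformed trade. This constant is sharp as well.

We then solve the joint choice of curve, fee and transfer rate. It suffices to consider pools whose cost function is a linear term plus a logarithmic term. Uninformed orders never reach the passive liquidity in these pools. That liquidity caps the price the JIT LP wants to charge, and the transfer pays for it. If $\rho_0$ is positive, finite and attained, then
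$$\rho_N\le\tfrac12\rho_0<\rho_0<\rho_T .$$
By this measure, banning JIT liquidity is better than admitting it on equal terms, and charging it is better than banning it.

Finally, we consider a JIT LP that arrives with probability $\pi<1$. Under a support condition, both comparisons persist in the limit $\pi\to1$. At any fixed $\pi\in(0,1)$, however, there are markets in which an unobserved arrival raises the resilience of neutral pools by an arbitrarily large factor.

### 1.1 Literature Review

The timing of our game, the two-tiered fee, and the observation that passive liquidity protects traders against the JIT LP are due to CJZ. Wan and Adams (2022) document JIT liquidity. Llacer Trotti et al. (2025) optimize a JIT LP's range for a given order and given passive positions. Sadeghi et al. (2026) measure the gap between active and passive LP returns, and Jia and Yu (2026) study cream-skimming by an active LP on fast blockchains. We add bounds that hold over all curves, and the optimal curve, when traders anticipate the JIT LP's choice of range.

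Capponi and Jia (2021) and Milionis et al. (2022) analyze the losses of passive LPs. Capponi, Cartea, and Drissi (2026) study market viability under paid priority, and Adams et al. (2024) propose auctioning control of the fee. Milionis, Moallemi, and Roughgarden (2023) show that a profit-maximizing LP who faces no JIT competitor posts a flat bid and ask. Our benchmark, Proposition 3.1, is a version of that result, and it uses unit-by-unit accounting as in Glosten (1994).

Our JIT LP behaves like the specialist in Seppi (1997), who sees an order and then picks a clean-up price against the limit order book. In Chao, Tan, and Wong (2022), a dominant firm uses offers that are never accepted to constrain a rival who moves later. The logarithmic pool relies on the equal-revenue construction familiar from Bergemann, Brooks, and Morris (2015) and Roesler and Szentes (2017). We convexify costs in the manner of Myerson (1981). The estimate behind the one-half law is a weighted inequality in the style of Hardy's (Hardy, Littlewood, and Pólya 1934), which we prove directly.

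### 1.2 Institutional Details

In a concentrated-liquidity AMM, an order consumes the cheapest liquidity first. A deep position on a narrow range therefore acts as a limit order. A JIT LP can use one to let cheap passive liquidity execute and then fill the rest of the order at a single price.

Suppose that passive LPs offer 50 coins at 10 basis points (bps) above the fundamental price and another 50 at 30 bps. Facing an order for 100 coins, the JIT LP can sell all 100 at 10 bps or the last 50 at 30 bps. It prefers the second option, so the trader gets no price improvement. Facing an order for 70 coins, it prefers to sell all 70 at 10 bps, and the passive LPs sell nothing. A trader who understands this has a reason to shrink his order.

## 2 Model

The agents are passive LPs, a JIT LP and a trader, who may be informed or uninformed. All are risk-neutral in money. We model one side of the market and use the language of purchases. With two sides, revenues and losses add, so the revenue-to-loss ratio is at most the larger of the two one-sided ratios.

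### 2.1 Automated Market Maker

**Pricing Function.** We measure prices as *markups* over the initial fundamental price, fees included. A *pool* consists of a capacity $Z\in(0,\infty]$ and a nondecreasing, right-continuous function $P:[0,Z)\to(0,\infty)$. Here $P(z)$ is the markup on the $z$-th unit of passive liquidity, and $f=P(0)$ is the fee. Define
$$Q(y)=|\{z:P(z)\le y\}|,\qquad T(z)=\int_0^zP,\qquad S(y)=\int_0^yQ=\int_0^Z(y-P(z))^+dz,$$
where $|\cdot|$ is Lebesgue measure. This covers constant function market makers, arbitrary collections of concentrated positions, and several fee tiers joined by a router.

**Fee Structure.** For each unit it fills, the JIT LP pays the passive LPs a transfer $t\in[0,f]$. In the notation of CJZ, $t=(1-\lambda)f$, where $\lambda$ is the fraction of the fee that the JIT LP keeps. A *design* is a pool together with a transfer. It is *neutral* if $t=0$, as under pro-rata fees.

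### 2.2 Sequential Game

**Period 1: Passive LPs Deposit.** Passive LPs fund the pool if their expected profit is nonnegative.

**Period 2: A Trader Arrives.** With probability $\alpha\in(0,1)$, the trader knows that the fundamental price will rise by $V\ge0$, where $\mathbb E V<\infty$. Otherwise he is uninformed, and buying $q$ units is worth $u(q)$ to him beyond their fundamental value. The random function $u$ is continuous and concave, with $u(0)=0$ and $v=u'(0+)\in[0,\infty)$. The trader submits a market order, with no price limit.

**Period 3: The JIT LP Chooses Its Position.** The JIT LP arrives with probability $\pi$. As in CJZ, it has unlimited capital, pays no gas and knows whether the order is informed. If the passive LPs sell $z$ units of an uninformed order $q$, no unit sold by the JIT LP carries a markup above $P(z)$. A deep, narrow position achieves this markup in the limit, and we work with that limit. The JIT LP's profit is thus
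$$J(q)=\max_{0\le z\le q,\ z<Z}\,(P(z)-t)(q-z).\tag{1}$$
Let $z(q)$ be the maximizer it selects and $x(q)=P(z(q))$ its markup.

A maximizer exists for every $q<Z$ by upper semicontinuity. The *feasible* orders are these, together with $q=Z$ if $Z<\infty$ and the maximum exists there. A larger order would let the JIT LP charge without bound.

**Period 4: Settlement.** The order executes, the JIT LP withdraws, and any price shock is realized.

A *market* is a pair of distributions for $V$ and $u$. We write
$$D(y)=\Pr(v\ge y),\qquad L(y)=\mathbb E(V-y)^+ .$$
In a *single-shock market*, $u(q)=vq$ and $0<v<V$ are constants. This is the specification of CJZ when the private value shock $\zeta_U$ is smaller than the price shock $\zeta$. For sales into their constant product pool of depth $d$, with the fundamental price normalized to one,
$$P(z)=1+f-(1+z/d)^{-2},\qquad v=(1+f)(1-\zeta_U^{-1}),\qquad V=(1+f)(1-\zeta^{-1}).$$

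### 2.3 Strategies and Utilities

An informed trader buys every unit with markup below $V$, and the JIT LP does not compete for these units. The passive LPs' expected loss to an informed trader is
$$\mathcal L=\mathbb E\,S(V)=\int_0^ZL(P(z))\,dz .$$
When the JIT LP faces an uninformed order, passive revenue and the trader's cost are
$$R(q)=T(z(q))+t\,(q-z(q)),\qquad C(q)=R(q)+J(q).$$
When it is absent, both equal $T(q)$. The uninformed trader maximizes $u(q)-\pi C(q)-(1-\pi)T(q)$ over feasible orders. Expected passive revenue from him is $\mathcal R=\mathbb E[\pi R(q)+(1-\pi)T(q)]$.

This accounting credits passive LPs with their whole markup. If an arbitrageur takes part of it through a profitable reverse trade, they earn less, and all our upper bounds remain valid.

We study subgame-perfect equilibria. Our upper bounds hold however ties are broken. In constructions, we specify how they are broken.

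**Definition.** A design is *viable* if, in some equilibrium of the trading subgame, $\mathcal R>0$, $\mathcal L<\infty$ and $(1-\alpha)\mathcal R\ge\alpha\mathcal L$. The *resilience* of a class of designs is the supremum of $\mathcal R/\mathcal L$ over its designs with $\mathcal L<\infty$ and over their equilibria. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

If the odds $\alpha/(1-\alpha)$ are below the resilience, some design in the class is viable. If they are above it, none is, and we speak of a *liquidity freeze*. Let $\rho_N(\pi)$ be the resilience of neutral designs and $\rho_T(\pi)$ that of all designs. We abbreviate $\rho_0=\rho_N(0)$, $\rho_N=\rho_N(1)$ and $\rho_T=\rho_T(1)$.

## 3 The Effects of Just-in-Time Liquidity on Neutral Pools

We begin with the market in which JIT liquidity is absent or banned.

**Proposition 3.1.** *In every market,*
$$\rho_0=\sup_{f>0}\frac{fD(f)}{L(f)} .\tag{2}$$
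*The supremum is approached by flat pools, $P\equiv f$.*

A unit offered at markup $f$ earns $f$ with probability at most $D(f)$, and it loses $L(f)$ to an informed trader. The best pool puts all its liquidity where this ratio is highest. Such a pool has no price impact, so it loses nothing to reverse trades.

A JIT LP takes every uninformed order from a flat neutral pool. A sloped curve recovers some of the volume, because the JIT LP will leave cheap units to the passive LPs in order to charge more for the rest. Our first theorem gives the limit of this defense.

**Theorem 3.2 (One-half law).** *Let $\pi=1$.*

*(a) In every market, $\rho_N\le\rho_0/2$. In particular, if*
$$\frac{\rho_0}{2}<\frac{\alpha}{1-\alpha}<\rho_0,$$
*then some pool is viable without the JIT LP and no neutral pool is viable with it.*

*(b) For every $\gamma>0$ there is a market with $\rho_0=\gamma$ and $\rho_N=\gamma/2$. In that market, the ratio $\gamma/2$ is approached even if passive LPs keep only the fee $f$ on each unit they sell.*

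Two forces produce the bound. First, the JIT LP earns $x(q)$ on the marginal unit of an order. Passive LPs receive only the excess of the trader's marginal cost over $x(q)$. To earn much, they must offer liquidity well below what the trader is willing to pay, and informed traders buy that liquidity too.

Second, the JIT LP settles for $x(q)$ only if enough passive liquidity stands behind that price. This backstop is exposed to informed traders even if no uninformed order reaches it. The proof shows that the two costs together at least double the loss per unit of revenue, relative to the best pool without JIT liquidity.

The theorem is consistent with the complementarity that CJZ find. Their comparison holds the curve and fee fixed and requires the JIT LP to deposit along the passive curve.

We next ask how much of the gains from trade a neutral pool can retain. Consider a trader with $u(q)=vq$, and measure markups in units of $v$. For $0<a<b<1$, the *ramp pool* has no liquidity below $a$ and has depth density
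$$Q'(y)=\frac1{y^2(1-y)}\quad(a<y<b),\qquad Q'(y)=\frac1{y^2(1-b)}\quad(y>b).$$
Let $\tau\approx3.591$ solve $\ln\tau=1+1/\tau$, and put $\kappa=1/(1+\tau)\approx0.2178$.

**Theorem 3.3.** *Let $\pi=1$ and $t=0$.*

*(a) In every pool, every optimal uninformed order $q$ satisfies $R(q)\le\kappa\,u(q)$. For a linear trader, equality holds at a positive optimal order in the ramp pool with $a=\kappa$ and $b=1-\kappa$.*

*(b) In a single-shock market with $\theta=V/v$,*
$$\rho_N=\sup_{0<a<b<1}\ \frac{\Delta}{\dfrac\theta a+(\theta-1)\Delta+\dfrac{\theta-1-\ln(\theta/b)}{1-b}},\qquad \Delta=\ln\frac{b(1-a)}{a(1-b)}.\tag{3}$$
*The ratio for $(a,b)$ is attained by the corresponding ramp pool.*

Without the JIT LP, a flat pool with $f=v$ captures all of a linear trader's gains. With it, the trader and the JIT LP together keep more than 78% under every curve. The ramp pool reaches the bound only if passive LPs retain their whole markup, for instance because it is charged through fee tiers.

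## 4 Fee Reallocation and the Optimal Pool

We now choose the curve, the fee and the transfer together. For $f>0$, $\lambda\in[0,1]$ and $Z<\infty$, the *logarithmic pool* is the design
$$P(z)=(1-\lambda)f+\frac{\lambda f}{1-z/Z},\qquad t=(1-\lambda)f .$$
Its cost function is $T(z)=(1-\lambda)fz-\lambda fZ\ln(1-z/Z)$. Its loss per unit of capacity is
$$\Lambda(f,\lambda)=L(f)-\lambda f\,\mathbb E\ln\!\Big(1+\frac{(V-f)^+}{\lambda f}\Big),\qquad \Lambda(f,0)=L(f).\tag{4}$$

**Theorem 4.1 (Optimal design).** *Let $\pi=1$. In every market,*
$$\rho_T=\sup_{f>0,\ \lambda\in[0,1]}\frac{(1-\lambda)fD(f)}{\Lambda(f,\lambda)} .\tag{5}$$
*Over all designs with finite capacity, the supremum of passive profit per unit of capacity is*
$$\sup_{f>0,\ \lambda\in[0,1]}\big[(1-\alpha)(1-\lambda)fD(f)-\alpha\Lambda(f,\lambda)\big].\tag{6}$$
*Both values are approached by logarithmic pools. If utilities are linear, each logarithmic pool attains its own term in (5) and (6), at any capacity.*

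In a logarithmic pool, the JIT LP fills every uninformed order at markup $f$ and passes $(1-\lambda)f$ per unit to the passive LPs. The curve is the thinnest one that keeps it from charging more on an order of size $Z$. The market determines $f$ and $\lambda$, but the family of curves is the same in all markets.

**Corollary 4.2.** *Let $\pi=1$. Suppose that $0<\rho_0<\infty$ and that the supremum in (2) is attained. Then $\rho_T>\rho_0\ge2\rho_N$. In a single-shock market, also $\rho_T\ge\rho_0^2/2$.*

The logarithmic pool with $\lambda=0$ is flat and replicates a ban. Leaving the JIT LP a small share $\lambda$ costs revenue of order $\lambda$. It also gives the JIT LP a margin to protect, so passive liquidity can move away from the current price. This reduces the loss by an amount of order $\lambda\ln(1/\lambda)$, which dominates for small $\lambda$.

The table evaluates (2), (3) and (5) numerically in two single-shock markets.

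| $V/v$ | Neutral, $\rho_N$ | Ban, $\rho_0$ | Two-tiered, $\rho_T$ |
|---|---|---|---|
| 2 | 0.27 | 1 | 1.25 |
| 1.1 | 3.0 | 10 | 57 |

In the first market, the corresponding thresholds for $\alpha$ are about 21%, 50% and 56%.

**Practical Implementation.** The commitment mechanism of CJZ can separate short-term from long-term deposits. The transfer should go to all holders of the passive curve, including its out-of-range part, since that part restrains the JIT LP. Passive LPs should therefore hold shares of a single position.

The optimality in Theorem 4.1 is among designs that leave the JIT LP free to choose its range. A contract that dictated the JIT LP's price, or a price limit set by the trader, could substitute for the backstop. Both lie outside the model.

## 5 Random Arrival of the Just-in-Time Liquidity Provider

We now let $\pi<1$. The first result shows that our comparisons do not require arrival with probability exactly one.

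**Proposition 5.1.**

*(a) Suppose that $\Pr(v>0)>0$, that $v\le\bar v$ almost surely, and that $\Pr(V>\bar v)>0$. Then*
$$\limsup_{\pi\to1}\rho_N(\pi)\le\rho_0/2,\qquad\liminf_{\pi\to1}\rho_T(\pi)\ge\rho_T>\rho_0 .$$

*(b) Suppose instead that the trader learns whether the JIT LP is present before ordering. Then, in every market and for every $\pi$, the resilience of neutral pools is at most $(1-\pi/2)\rho_0$. Equality holds in the markets of Theorem 3.2(b).*

When arrival is both uncertain and unobserved, a different effect can dominate.

**Proposition 5.2.** *Fix $\pi\in(0,1)$, with arrival unobserved by the trader. In single-shock markets, as $V/v\downarrow1$, we have $\rho_0\to\infty$ and*
$$\rho_N(\pi)=(1+o(1))\,2\pi^2(1-\pi)\,\rho_0^2 .$$

Here the JIT LP screens traders on behalf of the pool. A small amount of cheap passive liquidity makes it quote a low price, which only uninformed traders receive. The chance of this discount persuades them to order from a pool whose liquidity is mostly priced at $V$, where informed traders gain nothing. Passive LPs collect that high markup whenever the JIT LP is absent. The effect needs both events to have positive probability, and its leading coefficient is largest at $\pi=2/3$. It also needs market orders, because the trader sometimes pays more than his valuation.

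## 6 Conclusion

Against an ever-present JIT LP that chooses its range, no neutral pool in our model withstands more than half the odds of informed trading that the best pool withstands without it. A two-tiered fee on a logarithmic curve reverses the comparison, under the condition of Corollary 4.2. In that design the JIT LP executes the uninformed orders, and the passive LPs are paid for keeping its price low.

Our criteria are viability and passive profit per unit of capacity. We have not determined the welfare-maximizing pool, or the optimal pool when arrival is uncertain or several JIT LPs compete.

## Appendix A: Proofs

### A.1 The JIT LP's Response

Fix a design, a selection $z(\cdot)$ in (1), and a feasible order $\bar q>0$. Let $m(s)=x(s)-t\ge0$ be the JIT LP's margin on an order $s$.

**Lemma A.1.** *On $[0,\bar q]$:*

*(a) $x$ is nondecreasing and $J(q)=\int_0^qm$.*

*(b) $R(q)-tq$ is nondecreasing. Hence $R$ is nondecreasing, and $C(q')-C(q)\ge\int_q^{q'}x$ for $q<q'$.*

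*(c) $C(q)=x(q)q-S(x(q))$.*

*Proof.* (a) Choices $z>q$ give a nonpositive value in (1), so $J(q)=\sup_{z\in[0,Z)}(P(z)-t)(q-z)$. Thus $J$ is convex and $m(q)$ is a finite subgradient at each $q\in[0,\bar q]$. Both claims follow.

(b) We have $R(q)-tq=\int_0^{z(q)}(P-t)$, so we need only consider $q<q'$ with $z(q')<z(q)$. Then $m(q')\le m(q)$, and equality holds by (a). If this common margin were positive, $z(q')$ would be strictly better than $z(q)$ at $q$. So it is zero, and both integrals vanish. The bound on $C=R+J$ follows from (a).

(c) For $x=P(z)$ we have $S(x)=xz-T(z)$. Also $C(q)=T(z(q))+x(q)(q-z(q))$. ∎

### A.2 Bounds on Loss and Revenue

For $y>0$, define
$$n(y)=|\{s\in[0,\bar q]:x(s)<y\}|,\qquad H(y)=\int_0^{\bar q}(y-x(s))^+ds=\int_0^yn(r)\,dr .$$
Let $Y$ be a random variable with $\Pr(Y>y)=1/y$ for $y\ge1$.

**Lemma A.2.** *For $y>t$, we have $Q(y)\ge H(y)/(y-t)$. Consequently,*
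$$\mathcal L\ge\int_0^{\bar q}\mathbb E\,L\big(t+m(s)Y\big)\,ds .\tag{7}$$

*Proof.* Write $n=n(y)$. By Lemma A.1(a), $H(y)=(y-t)n-J(n)$. This proves the first claim if $Q(y)\ge n$. Otherwise the JIT LP, facing the order $n$, can choose $z=Q(y)$. Right-continuity gives $P(z)\ge y$, so $J(n)\ge(y-t)(n-Q(y))$, and the claim follows again.

Next, $H(y)/(y-t)=\int_0^{\bar q}\Pr(t+m(s)Y\le y)\,ds$. Multiply by $\Pr(V>y)$ and integrate over $y>t$. This gives (7), because $\mathcal L=\int_0^\infty Q(y)\Pr(V>y)\,dy$ and $L(c)=\int_c^\infty\Pr(V>y)\,dy$. ∎

Call an order $q$ *$v$-admissible* if $C(q)-C(s)\le v(q-s)$ for all $s\in[0,q]$. When $\pi=1$, every optimal uninformed order is $v$-admissible, since $u(q)-u(s)\le v(q-s)$.

The cost $C$ need not be convex or continuous. Let $\check C$ be its greatest convex minorant on $[0,\bar q]$, and let $w$ be the right derivative of $\check C$. Since $0\le\check C(s)\le sC(\bar q)/\bar q$, we have $\check C(s)=\int_0^sw$ for $s<\bar q$.

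**Lemma A.3.** *We have $w\ge x$ on $[0,\bar q)$. If $q\le\bar q$ is $v$-admissible, then $R(q)\le\int_{\{w\le v\}}(w-m)\,ds$. Hence, for $\pi=1$,*
$$\mathbb E\big[R(q)\mathbf 1\{q\le\bar q\}\big]\le\int_0^{\bar q}D(w(s))\,\big(w(s)-m(s)\big)\,ds .\tag{8}$$

*Proof.* A function and its greatest convex minorant have the same conjugate, so
$$\Phi(c):=\sup_{0\le s\le\bar q}\,[cs-C(s)]=\int_0^{\bar q}(c-w(s))^+ds .$$
The right derivative of $\Phi$ at $c$ is $|\{w\le c\}|$.

Fix $s_0<\bar q$. For every $c<x(s_0)$, Lemma A.1(b) lets us restrict the supremum to $s\le s_0$. Therefore $|\{w\le c\}|\le s_0$ for all such $c$. As $w$ is nondecreasing and right-continuous, $w(s_0)\ge x(s_0)$.

Now let $q$ be $v$-admissible, and take $c>v$ at which $\Phi$ is differentiable. Admissibility lets us choose a maximizing sequence $s_k\ge q$ for $\Phi(c)$. Each of its limit points is a subgradient of $\Phi$ at $c$, so $s_k\to d:=|\{w\le c\}|$. Then $C(s_k)\to cd-\Phi(c)=\int_0^dw$ and $J(s_k)\to\int_0^dm$. Since $R$ is nondecreasing,
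$$R(q)\le\lim_kR(s_k)=\int_{\{w\le c\}}(w-m)\,ds .$$
Let $c\downarrow v$ through points of differentiability. Finally, take expectations. The integrand is nonnegative, so Tonelli's theorem gives (8). ∎

By monotone convergence, any bound on the left side of (8) that is uniform in $\bar q$ also bounds $\mathcal R$.

### A.3 Two Constructions

The first lemma lets us pass from linear to concave utilities.

**Lemma A.4.** *Let $\pi=1$, or let $\pi=0$ and read $C=R=T$. Consider a design with loss $\mathcal L$ in which $Z$ is finite and feasible, $C$ is continuous, and $Z$ is $c$-admissible. For $\beta<1$ and $\varepsilon>0$, form the copy with curve $\beta P(z/\varepsilon)$ and transfer $\beta t$. As $\varepsilon\downarrow0$ and then $\beta\uparrow1$, the copy's loss divided by $\varepsilon$ tends to $\mathcal L$. Its revenue divided by $\varepsilon$ has lower limit at least $R(Z)D(c)$.*

*Proof.* Rescale the JIT LP's selection along with the design. Optimal orders exist by compactness. The order $\varepsilon Z$ is $\beta c$-admissible in the copy, so it is the unique optimum of any trader with $u'(\varepsilon Z-)>\beta c$. It yields revenue $\beta\varepsilon R(Z)$. As $\varepsilon\downarrow0$, the probability of such a trader tends to $\Pr(v>\beta c)\ge D(c)$. The copy's loss is $\varepsilon\int_0^ZL(\beta P)$, and the integral tends to $\mathcal L$ by bounded convergence. ∎

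The second lemma builds a neutral pool from a prescribed JIT profit function. Let $0<a<b<c\le\infty$. Let $j$ be positive and continuously differentiable on $[a,b]$, with $j'>0$. Set $Q=0$ below $a$ and
$$Q(y)=\int_a^y\frac{j(r)}{r^2}\,dr\ \text{ on }[a,b],\qquad Q(y)=Z-\frac{j(b)}y\ \text{ on }[b,c),\qquad Q(y)=Z\ \text{ for }y\ge c,$$
where $Z=Q(b)+j(b)/b$. Put $\hat q(y)=Q(y)+j(y)/y$ for $y\in[a,b]$.

**Lemma A.5.** *In this neutral pool, the following is a best response of the JIT LP. For $q\le\hat q(a)$ it chooses $z=0$. For $q=\hat q(y)$ it chooses $x=y$. The resulting cost $C$ is continuous on $[0,Z]$ and has slope $a$ below $\hat q(a)$. At $q=\hat q(y)$,*
$$J(q)=j(y),\qquad R(q)=\int_a^y\frac{j(r)}r\,dr,\qquad C'(q)=y+\frac{j(y)}{j'(y)},$$
*with one-sided derivatives at $y=a$ and $y=b$.*

*Proof.* We have $\hat q'(y)=j'(y)/y>0$ and $\hat q(b)=Z$. Charging $y\in[a,c)$ yields $y(q-Q(y))$. The derivative of this payoff is $q-\hat q(y)$ on $(a,b)$ and $q-Z\le0$ on $(b,c)$. If $c<\infty$, charging $c$ yields no more than the limit as $y\uparrow c$. This proves optimality and the formulas for $J$ and $R$. Dividing $d(J+R)/dy=j'+j/y$ by $\hat q'$ gives $C'$. ∎

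### A.4 Proof of Proposition 3.1

Without the JIT LP, a trader who orders $q$ has $v\ge P(z)$ for all $z<q$. Hence $\mathcal R\le\int_0^ZP(z)D(P(z))\,dz$. Comparing with $\mathcal L=\int_0^ZL(P(z))\,dz$ gives the upper bound. For the lower bound, apply Lemma A.4 to $P\equiv f$ with $Z=1$ and $c=f$. ∎

### A.5 Proof of Theorem 3.2

Let $t=0$, and define $\sigma(y)=\int_0^yH(r)\,dr/r$. The functions $n$, $H$ and $\sigma$ vanish on $(0,f]$, and Lemma A.2 gives $\sigma\le S$.

For $r\le y$ we have $\sigma'(r)=H(r)/r\le n(y)$, so $r\mapsto rn(y)-\sigma(r)$ is nondecreasing on $[0,y]$. If $s<n(y)$, then $x(s)<y$, and Lemma A.1(c) yields
$$C(s)\le x(s)n(y)-\sigma(x(s))\le y\,n(y)-\sigma(y).\tag{9}$$

**Lemma A.6.** *For $t=0$ and every $\xi>0$,*
$$\int_0^{\bar q}(\xi-w)^+\,\frac{w-x}{w}\,ds\le\frac{S(\xi)}2 .$$

*Proof.* Let $g(x)=((\xi-x)^+)^2/(4\xi x)$. The identity
$$(\xi-x)^2w^2-4\xi x(\xi-w)(w-x)=\big((\xi+x)w-2\xi x\big)^2$$
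and the inequalities $0<x\le w$ show that the integrand is at most $g(x)w$.

On $(0,\xi)$ we have $-g'(y)=(\xi^2-y^2)/(4\xi y^2)$. By (9) and $\check C\le C$,
$$\int_0^{n(y)}w\,ds\le yn(y)-\sigma(y).$$
If $n(y)=0$, both sides are zero. Tonelli's theorem now gives
$$\int_0^{\bar q}g(x)\,w\,ds=\int_0^\xi(-g'(y))\int_0^{n(y)}w\,ds\,dy\le\int_0^\xi\frac{\xi^2-y^2}{4\xi}\cdot\frac{yn(y)-\sigma(y)}{y^2}\,dy .$$

The last fraction is almost everywhere the derivative of $(H+\sigma)/y$, which is locally Lipschitz and vanishes near zero. We integrate by parts and use $(y\sigma)'=H+\sigma$. The right side equals
$$\frac1{2\xi}\int_0^\xi(H+\sigma)\,dy=\frac{\sigma(\xi)}2\le\frac{S(\xi)}2 .\qquad∎$$

**Part (a).** We may assume $\rho_0<\infty$. By (2), $D(w)\le\rho_0\,\mathbb E(V-w)^+/w$. Substitute this in (8), where now $m=x$, and apply Lemma A.6 with $\xi=V$:
$$\mathbb E\big[R(q)\mathbf 1\{q\le\bar q\}\big]\le\rho_0\,\mathbb E\int_0^{\bar q}(V-w)^+\frac{w-x}w\,ds\le\frac{\rho_0}2\,\mathcal L .$$
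The bound is uniform in $\bar q$, so $\mathcal R\le\rho_0\mathcal L/2$.

**Part (b).** Let $V\equiv\xi>0$, and let utilities be linear with
$$D(y)=\min\{1,\ \gamma(\xi-y)^+/y\}.$$
Then $\rho_0=\gamma$. Put $a_0=\gamma\xi/(1+\gamma)$, and choose $a_0\le a<b<\xi$. Apply Lemma A.5 with $c=\xi$ and $j(y)=y/(\xi-y)^2$.

The marginal cost at $\hat q(y)$ is $2\xi y/(\xi+y)$. It exceeds $a$ and increases in $y$, so $C$ is convex. The passive unit at markup $y\in(a,b)$ is therefore sold with probability
$$D\Big(\frac{2\xi y}{\xi+y}\Big)=\frac{\gamma(\xi-y)}{2y}.$$
With $I=\int_a^b\frac{dy}{y(\xi-y)}$, we obtain
$$\mathcal R=\frac\gamma2I,\qquad\mathcal L=I+j(b)\int_b^\xi\frac{\xi-y}{y^2}\,dy\le I+\frac1{2b}.$$
As $b\uparrow\xi$, we have $I\to\infty$ and $\mathcal R/\mathcal L\to\gamma/2$. The fee $f=a$ accounts for at least a fraction $a/\xi$ of this revenue, and $a$ can be taken arbitrarily close to $\xi$. ∎

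### A.6 Proof of Theorem 3.3

Let $q$ be an optimal order with $R(q)>0$, and take $\bar q=q$. Rescale markups so that $u(q)=q$. Write $R=R(q)$, $J=J(q)>0$ and $U=q-C(q)\ge0$, so that $q=U+J+R$.

Concavity gives $u(s)\ge s$ on $[0,q]$, so optimality gives $s-C(s)\le U$ there. Combining this with (9) and letting $s\uparrow n(y)$ yields the first inequality below, which is trivial if $n(y)=0$. The second follows from the definition of $H$.
$$(1-y)n(y)+\sigma(y)\le U,\qquad H(y)\ge yq-J .\tag{10}$$
If $U=0$, then $n=0$ on $(0,1)$, so $J\ge q$, contradicting $R>0$. Hence $U>0$.

For $0<k<UJ/(U+J)$, set $a=k/U$ and $b=1-k/J$, so that $0<a<b<1$. Define
$$\varphi(k)=k\Delta=k\ln(U/k-1)+k\ln(J/k-1).$$
This function is strictly concave and tends to zero at both ends of its domain. Its derivative is $\varphi'=\Delta-\frac1{1-a}-\frac1b$.

On $[a,b]$, let
$$A(y)=\ln\frac{y(1-a)}{a(1-y)}-\frac1{1-a},\qquad\mu(y)=A(y)+\frac1{1-y},$$
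$$W(y)=(1-y)\mu(y)H(y)+(yA(y)-1)(\sigma(y)-U).$$
The function $\mu$ is increasing and $\mu(a)=0$. Moreover, $((1-y)\mu)'=1/y-A$ and $(yA)'=\mu$. Using $H'=n$, $\sigma'=H/y$ and (10), we find that almost everywhere
$$W'=\mu\,[(1-y)n+\sigma-U]\le0 .$$
Thus $W(b)\le W(a)=(U-\sigma(a))/(1-a)\le U/(1-a)$.

At $b$ we have $bA(b)-1=b\varphi'$ and $(1-b)\mu(b)=1/b+(1-b)\varphi'>0$. Substituting $H(b)\ge bq-J$ gives
$$\Big(\frac1b+(1-b)\varphi'\Big)(bq-J)+b\varphi'\,(\sigma(b)-U)\le\frac U{1-a}.$$
Since $aU=(1-b)J=k$, we have $q-J/b-U/(1-a)=R-\varphi+k\varphi'$. The last display therefore simplifies to
$$R\le\varphi(k)-b\,\varphi'(k)\,\big[\sigma(b)+(1-b)q-U\big].\tag{11}$$

**Upper bound in (a).** At the maximizer $k^*$ of $\varphi$, (11) gives $R\le\varphi(k^*)$. Put $r=(U+J)/(2k^*)-1$. Concavity of the logarithm gives
$$\varphi(k^*)\le2k^*\ln r=(U+J)\frac{\ln r}{1+r}\le\frac{U+J}\tau,$$
because $\ln r/(1+r)$ has maximum $1/\tau$, at $r=\tau$. Hence $R\le q/(1+\tau)=\kappa\,u(q)$.

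**Upper bound in (b).** Our normalization now makes $v=1$ and $V=\theta$. Since $0<R\le\varphi(k^*)$, there is $k\ge k^*$ with $\varphi(k)=R$. At every larger parameter we have $\varphi<R$ and $\varphi'<0$, so the bracket in (11) is positive. By continuity, $\sigma(b)\ge U-(1-b)q$ at $k$. Using (10),
$$\mathcal L=S(\theta)\ge\sigma(b)+\int_b^\theta\Big(q-\frac Jy\Big)dy\ge U+(\theta-1)q-J\ln\frac\theta b .\tag{12}$$
Substitute $U=k/a$, $J=k/(1-b)$ and $R=k\Delta$. The right side becomes $k$ times the denominator in (3). That denominator is positive, since it is the loss of a ramp pool, as we show next. So $R/\mathcal L$ is at most the ratio in (3).

**Attainment.** The ramp pool is the case $j(y)=1/(1-y)$ and $c=\infty$ of Lemma A.5. Its cost has slope $a$ and then slope $1$, so $Z$ is an optimal order for the trader with $u(q)=q$. At that order,
$$R=\Delta,\qquad J=\frac1{1-b},\qquad Z=\frac1a+\frac1{1-b}+\Delta,\qquad U=\frac1a .$$
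Also $S(b)=bZ-J-R=U-(1-b)Z$, and $Q(y)=Z-J/y$ above $b$. Thus $S(\theta)$ equals the right side of (12), which proves (b).

For $a=\kappa$ and $b=1-\kappa$, we get $\Delta=2\ln\tau$ and $R/Z=\ln\tau/(1+\tau+\ln\tau)=\kappa$. ∎

### A.7 Proofs of Theorem 4.1 and Corollary 4.2

**Logarithmic pools.** The JIT LP's payoff is $\lambda f(q-z)/(1-z/Z)$, which is nonincreasing in $z$ for $q\le Z$. We select $z(q)=0$. Then $C(q)=fq$ and $R(q)=(1-\lambda)fq$.

A uniformly chosen passive unit has markup distributed as $(1-\lambda)f+\lambda fY$. For $\lambda>0$ and $y\ge f$, we have $Q(y)/Z=1-\lambda f/(y-t)$. Integrating this from $f$ to $V$ shows that
$$\frac{\mathcal L}Z=\Lambda(f,\lambda)=\mathbb E\,L\big((1-\lambda)f+\lambda fY\big),\tag{13}$$
which also holds for $\lambda=0$.

If utilities are linear, let every trader with $v\ge f$ order $Z$. Then $\mathcal R=Z(1-\lambda)fD(f)$. For concave utilities, Lemma A.4 with $c=f$ approaches the same values, and its copies are again logarithmic pools. This proves the lower bounds in (5) and (6).

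**Arbitrary designs.** Fix a design and $\bar q$. For each $s<\bar q$, put $f_s=w(s)$ and $\lambda_s=m(s)/w(s)$. Since $w\ge x=t+m$, we have $\lambda_s\in[0,1]$ and $t\le(1-\lambda_s)f_s$. As $L$ is nonincreasing, (7), (8) and (13) give
$$\mathbb E\big[R(q)\mathbf 1\{q\le\bar q\}\big]\le\int_0^{\bar q}(1-\lambda_s)f_sD(f_s)\,ds,\qquad\mathcal L\ge\int_0^{\bar q}\Lambda(f_s,\lambda_s)\,ds .$$
Comparing the integrands proves the upper bound in (5).

Let $M$ be the supremum in (6). It is nonnegative, because $\Lambda(f,\lambda)\le L(f)\to0$ as $f\to\infty$. The same two inequalities give
$$(1-\alpha)\,\mathbb E\big[R(q)\mathbf 1\{q\le\bar q\}\big]-\alpha\mathcal L\le\bar qM\le ZM,$$
which proves the upper bound in (6). ∎

**Corollary 4.2.** Let $f$ attain (2). Then $D(f)>0$ and $L(f)>0$, so $\Pr(V>f)>0$. By monotone convergence, the expectation in (4) tends to infinity as $\lambda\downarrow0$. For small $\lambda>0$ it exceeds $L(f)/f$, and then $\Lambda(f,\lambda)<(1-\lambda)L(f)$. By (5), $\rho_T>\rho_0$. Theorem 3.2 gives $\rho_0\ge2\rho_N$.

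In a single-shock market, $\rho_0=v/(V-v)$. Take $f=v$ and $\lambda=1/2$. The inequality $r-\ln(1+r)\le r^2/2$ for $r\ge0$ gives $\Lambda(v,1/2)\le(V-v)^2/v$. Hence $\rho_T\ge\rho_0^2/2$. ∎

### A.8 Proofs of Propositions 5.1 and 5.2

Let $G=\pi C+(1-\pi)T$ be the trader's expected cost. Since $P$ is nondecreasing, $J\le C\le G\le T$.

**Proposition 5.1(a), neutral pools.** An optimal order $q>0$ satisfies $G(q)-G(s)\le v(q-s)$ for $s\le q$. Both $C$ and $T$ are nondecreasing. Therefore $q$ is $(v/\pi)$-admissible, and $P(z)\le\bar v/(1-\pi)$ for $z<q$.

Let $\beta_\pi=\sup_{0\le y\le\bar v}L(y)/L(y/\pi)$. Since $L$ is continuous and $L(\bar v)>0$, we have $\beta_\pi\to1$. For $\pi$ near one and all $y>0$, (2) gives $\pi yD(\pi y)\le\beta_\pi\rho_0L(y)$. The proof of Theorem 3.2(a) uses only the admissibility of orders. Applying it with $v/\pi$ in place of $v$ yields
$$\pi\,\mathbb E R(q)\le\beta_\pi\rho_0\mathcal L/2 .$$

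Next, $J(q)\le G(q)\le\bar vq$ implies $P(z)\le\bar vq/(q-z)$ for $z<q$. The two bounds on $P$ give
$$T(q)\le\bar vq\Big(1+\ln\frac1{1-\pi}\Big),\qquad\mathcal L\ge q\,\mathbb E L(\bar vY),$$
where $\mathbb EL(\bar vY)>0$. These hold for every optimal order, so
$$\rho_N(\pi)\le\frac{\beta_\pi\rho_0}2+\frac{\bar v(1-\pi)}{\mathbb EL(\bar vY)}\Big(1+\ln\frac1{1-\pi}\Big).$$
The right side tends to $\rho_0/2$.

**Proposition 5.1(a), two-tiered designs.** Fix $(f,\lambda)$ and $\eta\in(0,1)$. In the logarithmic pool, $G'(s)=\pi f+(1-\pi)P(s)$. Optimal orders exist because $G$ is lower semicontinuous on $[0,Z]$. For $\pi$ near one, $G'\le f+\eta$ on $[0,(1-\eta)Z]$, whatever $Z$ is. Every trader with $u'(Z-)>f+\eta$ then orders at least $(1-\eta)Z$.

Let $Z\downarrow0$, then $\pi\uparrow1$, then $\eta\downarrow0$. This gives
$$\liminf_{\pi\to1}\rho_T(\pi)\ge\frac{(1-\lambda)f\Pr(v>f)}{\Lambda(f,\lambda)} .$$
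Approaching any given fee from below replaces $\Pr(v>f)$ by $D(f)$, so the lower limit is at least $\rho_T$.

Finally, $yD(y)/L(y)$ is upper semicontinuous on $[0,\bar v]$, positive somewhere, and zero beyond $\bar v$. Hence $\rho_0$ is positive, finite and attained, and Corollary 4.2 applies.

**Proposition 5.1(b).** Revenue is the $\pi$-weighted average of the revenues with and without the JIT LP. These are at most $\rho_0\mathcal L/2$ and $\rho_0\mathcal L$, respectively. The pools in the proof of Theorem 3.2(b) have all their markups in $[a_0,\xi]$, where $yD(y)=\gamma L(y)$. They therefore attain the second bound while approaching the first. ∎

**Proposition 5.2.** Normalize $V=1$ and $v=1-\varepsilon$, so that $\rho_0=(1-\varepsilon)/\varepsilon$.

For the lower bound, take $\varepsilon<\pi$, $a=1-\varepsilon/\pi$, $Z=1$ and $P(z)=\min\{a/(1-z),1\}$. Then $z(q)=0$ is a best response, and $G'\le\pi a+1-\pi=v$. So $q=1$ is optimal. It gives
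$$\mathcal R\ge(1-\pi)a,\qquad\mathcal L=1-a+a\ln a=(1+o(1))\frac{\varepsilon^2}{2\pi^2}.$$

For the upper bound, take any neutral pool and any positive optimal order. Rescale quantities so that the order is $1$, and write $J=J(1)\le G(1)\le v<1$. From $P(z)\le J/(1-z)$ we get $Q(y)\ge1-J/y$ for $y\ge J$. Hence $\mathcal L=S(1)\ge(1-J)^2/2$. Also $\mathcal L\ge1-T(1)$. Therefore
$$1-\varepsilon\ge G(1)\ge\pi J+(1-\pi)T(1)\ge1-\pi\sqrt{2\mathcal L}-\mathcal L .$$
This forces $\mathcal L\ge(1-o(1))\,\varepsilon^2/(2\pi^2)$, uniformly over pools.

Passive revenue from the order is $G(1)-\pi J\le1-\pi+\pi\sqrt{2\mathcal L}$. Dividing by $\mathcal L$ gives a decreasing function of $\mathcal L$, so the ratio is at most $(1+o(1))\,2\pi^2(1-\pi)/\varepsilon^2$. ∎
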